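\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}[1]{\lceil #1\rceil_2}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{Optimal $k$-median and $k$-means Coresets at High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for $(k,z)$-clustering is a small weighted point set that reproduces, within a factor $1\pm\eps$, the sum of the $z$-th powers of the distances from the data to any $k$ centers. For Euclidean $k$-median ($z=1$) and $k$-means ($z=2$), Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn [STOC'22] proved that $\Omega(k/\eps^2)$ points are needed and conjectured that this is optimal. The conjecture has since been refuted. Up to $\mathrm{polylog}(k/\eps)$ factors, the sizes for small $\eps$ are $k^{4/3}/\eps^2$ and $k^{3/2}/\eps^2$.

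We show that these larger powers of $k$ disappear as $\eps\to0$, and we find the optimal size in that limit up to an absolute constant. For $1\le z\le2$, $k\ge2$ and unrestricted dimension:
\begin{itemize}
\item For every $0<\eps<1$, every input has a coreset of size
\[O\left(\frac{k\log k}{\eps^2}\left(1+\sqrt{\frac{k\log k}{\log(k/\eps)}}\right)\right).\]
\item For $\eps\le10^{-5}/\sqrt{\log_2k}$, some input needs $\Omega(k\log k/\eps^2)$ points, even if the coreset may use arbitrary points, arbitrary nonnegative weights and an offset.
\end{itemize}
The optimal size is therefore $\Theta(k\log k/\eps^2)$ for all $\eps\le k^{-11k}$. The upper bound combines stratified sampling with a bound on the Rademacher complexity of a maximum of $k$ linear functions that has no logarithm of the sample size.
\end{abstract}

\section{Introduction}

In center-based clustering, a weighted data set $P$ is described by a set $\calS$ of at most $k$ centers. The $(k,z)$-clustering objective measures this description by
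\[\cost(P,\calS)=\sum_{p\in P}w(p)\min_{s\in\calS}\|p-s\|^z .\]
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An $(\eps,k,z)$-coreset is a weighted set whose cost is within a factor $1\pm\eps$ of $\cost(P,\calS)$ for every $\calS$. In Euclidean space its size can be bounded in terms of $k$ and $\eps$ alone, and the basic question is what the best such bound is.

Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn~\cite{CLSS22} proved the lower bound $\Omega(k\eps^{-2})$ and conjectured that it is tight. Their sampling analysis lost a factor $\min(\eps^{-z},k)$ in the variance. Later work reduced this loss~\cite{CLSSS22,HLW24} and showed that what remains is real~\cite{HLW24,HHLX26}. The optimal size is
\begin{equation}\label{eq:known}
\tilde\Theta\left(\min\left(k^{(2z+2)/(z+2)}\eps^{-2},\ k\eps^{-z-2}\right)\right),
\end{equation}
where the tilde hides powers of $\log(k/\eps)$.

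For fixed $k$, the hidden factors eventually exceed every power of $k$. So \eqref{eq:known} does not tell us the coefficient of $\eps^{-2}$ as $\eps\to0$, or even whether it is finite. It suggests $k^{4/3}$ for $k$-median and $k^{3/2}$ for $k$-means. We prove that the coefficient has order $k\log k$ for both. In this limit the conjecture of~\cite{CLSS22} has the right power of $k$, and it is off by exactly a factor of order $\log k$.

\subsection{Our Results}

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|r|c|c|c|}
\hline
Setting & Previous upper bound & Lower bound of \cite{CLSS22} & Our result\\
\hline
$k$-median, $\eps\le k^{-11k}$ & $\tilde O(k^{4/3}\eps^{-2})$ & $\Omega(k\eps^{-2})$ & $\Theta(k\log k\cdot\eps^{-2})$\\
\hline
$k$-means, $\eps\le k^{-11k}$ & $\tilde O(k^{3/2}\eps^{-2})$ & $\Omega(k\eps^{-2})$ & $\Theta(k\log k\cdot\eps^{-2})$\\
\hline
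\end{tabular}
\caption{Euclidean coreset sizes at high precision. The upper bounds are from~\cite{CLSSS22,HLW24}. The last column hides only absolute constants.}
\end{figure}

Our main result is an upper bound whose coefficient of $\eps^{-2}$ decreases as $\eps$ gets smaller.

\begin{theorem}\label{thm:upper}
Let $1\le z\le2$, $k\ge2$ and $0<\eps<1$. Every finite weighted set in Euclidean space has a weighted subset that is an $(\eps,k,z)$-coreset without offset and has size
\[O\left(\frac{k\log k}{\eps^2}\left(1+\sqrt{\frac{k\log k}{\log(k/\eps)}}\right)\right).\]
\end{theorem}

For $k$-means this is $O(k^{3/2}\log k\cdot\eps^{-2})$ at every precision. For $z<2$ it improves on \eqref{eq:known} only when $\eps$ is very small. We match the leading term in the general coreset model of~\cite{CLSS22}.

\begin{theorem}\label{thm:lower}
Let $1\le z\le2$, $k\ge2$ and $0<\eps\le10^{-5}/\sqrt{\log_2k}$. There is a Euclidean point set, in dimension $O(k\log k/\eps^2)$, for which every $(\eps,k,z)$-coreset with arbitrary points, nonnegative weights and any offset has $\Omega(k\log k/\eps^2)$ points.
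\end{theorem}

\begin{corollary}\label{cor:main}
For $1\le z\le2$, $k\ge2$ and $\eps\le k^{-11k}$, the optimal worst-case size of a Euclidean $(\eps,k,z)$-coreset is $\Theta(k\log k/\eps^2)$. This holds whether or not non-input points and offsets are allowed.
\end{corollary}

An exponentially small threshold is unavoidable. By \eqref{eq:known}, there is a $c>0$ such that for large $k$ the size exceeds $k^{1+c}\eps^{-2}$ throughout $\exp(-k^c)\le\eps\le k^{-1/3}$. The transition thus occurs at $\log(1/\eps)=k^{\Theta(1)}$. We do not determine this exponent, and we do not treat $z>2$. Theorem~\ref{thm:upper} is an existence statement. Section~\ref{sec:time} gives a polynomial-time version with a smaller threshold on $\eps$.

The main tool is the following inequality, in which $\sigma$ is uniform on $\{-1,1\}^n$.

\begin{theorem}\label{thm:rad}
Let $k\ge2$, let $\xi_1,\dots,\xi_n$ be vectors in a Hilbert space, and let $b_{ij}$ be real numbers. For an absolute constant $C$,
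\[\E\sup_{\sum_j\|v_j\|^2\le B^2}\ \sum_{i=1}^n\sigma_i\max_{j\le k}\big(b_{ij}+\ip{v_j}{\xi_i}\big)\le CB\sqrt{\ln k}\,\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}.\]
\end{theorem}

\subsection{Overview of our Techniques}

\paragraph{Lower Bound}
The hard instance of~\cite{CLSS22} is a simplex with about $k/\eps^2$ vertices. We give every vertex about $\log_2k$ labelled copies. A small coreset keeps few labels at a typical vertex. There are fewer than $k$ sets of labels, so we can sort the vertices by the labels that were kept and build centers that favor exactly those labels. Most of the work goes into showing that arbitrary coreset points behave like labelled vertices.

\paragraph{Upper Bound}
A center interacts with a cluster through its distance to the cluster's anchor and through its direction. The anchor distances give up to $k^2$ parameters, and they are responsible for the larger powers of $k$ in \eqref{eq:known}. But a bounded number of parameters contributes to the sampling error only in proportion to the standard deviation of a single estimate. We cut the clusters into $k^{O(T)}$ strata so that this variance drops by a factor $T$, for every solution and in every dimension. At high precision we can afford $T=k$. What is left is the contribution of the $k$ directions, which is bounded as in Theorem~\ref{thm:rad}.

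\paragraph{Chaining Without Loss}
Ordinary chaining pays $\sqrt{\log k}$ at each of many scales. We reveal the maximizing vectors gradually and keep two accounts. The information revealed at a scale is paid for by the squared norm that it explains. The error at a point is paid for by what is learned about the index attaining the maximum there, and this totals at most $\ln k$. Cauchy--Schwarz then bounds $O(\log k)$ consecutive scales for the price of one. A spectral decomposition shows that each direction matters in only two such windows of scales.

\section{Related Work}

Dimension-independent coresets were developed in, among other papers, \cite{FSS20,SW18,HV20,CSS21,CLSS22}. The upper bounds in \eqref{eq:known} are due to Cohen-Addad et al.~\cite{CLSSS22} and Huang, Li, and Wu~\cite{HLW24}. We borrow from them the idea of treating clusters differently according to their distance from the solution. Bansal et al.~\cite{BCPSS24} showed that sensitivity sampling attains the $k$-means bound. The lower bound in \eqref{eq:known} was proved for $\eps\gtrsim k^{-1/(z+2)}$ in~\cite{HLW24} and for all $\eps$ by Hu, Huang, Li, and Xu~\cite{HHLX26}. A version for arbitrary points is in~\cite[Theorem 11.1]{Cap26}. Theorem~\ref{thm:upper} shows that the factors of $\log(1/\eps)$ lost in the last two results cannot be removed entirely.

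Bounds like Theorem~\ref{thm:rad} with extra powers of $\log n$ appear in~\cite{FMN16,FR19}. For learning $k$-means in the unit ball from $n$ samples, Appert and Catoni~\cite{AC21} obtain excess risk $O(\log(n/k)\sqrt{k\log k/n})$. Symmetrization and Theorem~\ref{thm:rad}, with $\xi=(x,1)$ and $v_j=(2s_j,-\|s_j\|^2)$, remove the factor $\log(n/k)$.

Several ingredients of our proofs have earlier sources. Chaining with information in place of covering numbers appears in Asadi, Abbe, and Verd\'u~\cite{AAV18}, and in rate--distortion form in Liu~\cite{Liu25}. Charging to the entropy of the best index follows Russo and Van Roy~\cite{RVR16} and Russo and Zou~\cite{RZ16}. Lemma~\ref{lem:refine} is in the spirit of Eldan's low-entropy decompositions~\cite{Eld20}. The strata come from an energy increment, as in~\cite{FK99} and the recursive coreset of~\cite{FSS20}. The factor $\log k$ in Theorem~\ref{thm:lower} is akin to the one in the VC-dimension of $k$-fold unions~\cite{EA07,CKM19}.

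\subsection{Roadmap}
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:rad} proves Theorem~\ref{thm:rad} and an extension of it. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\section{Preliminaries}

\begin{definition}
A set $\Omega$ with nonnegative weights is an $(\eps,k,z)$-coreset of $P$ with offset $\Delta\in\R$ if $|\cost(\Omega,\calS)+\Delta-\cost(P,\calS)|\le\eps\,\cost(P,\calS)$ for every nonempty set $\calS$ of at most $k$ centers.
\end{definition}

For a single point, $\cost(p,\calS)=\dist(p,\calS)^z$. The letter $C$ denotes absolute constants that may change from line to line. Let $\D=\{2^u:u\in\mathbb Z\}$, and let $\up{y}$ be the least element of $\D$ that is at least $y$. Entropy $H$ and mutual information $I$ are in nats. The symbol $\sigma$ always denotes independent uniform signs.

\begin{fact}[Schoenberg~\cite{Sch38}]\label{fact:sch}
Let $\calH$ be a Hilbert space, $0<z\le2$ and $\tau>0$. There are maps $\phi,\phi_\tau$ from $\calH$ into Hilbert spaces with $\|\phi(x)-\phi(y)\|^2=\|x-y\|^z$ and $\ip{\phi_\tau(x)}{\phi_\tau(y)}=\exp(-\|x-y\|^2/\tau^2)$. In particular, $\|\phi_\tau(x)-\phi_\tau(y)\|^2\le2\|x-y\|^2/\tau^2$.
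\end{fact}

\begin{fact}[Symmetrization and contraction~\cite{LT91}]\label{fact:sq}
Let $(f^\calS)_\calS$ be a family of random vectors with entries in $[-\beta,\beta]$, such that the coordinate processes $(f^\calS_\nu)_\calS$ are independent for different $\nu$. Then
\[\E\sup_\calS\|f^\calS\|^2\le\sup_\calS\E\|f^\calS\|^2+8\beta\,\E\sup_\calS|\ip{\sigma}{f^\calS}|.\]
\end{fact}

\begin{fact}[{\cite[Lemma 2]{CLSS22}}]\label{fact:signs}
For any vectors $\alpha_1,\dots,\alpha_g$ there is a unit vector $v$ with $\sum_h|\ip{v}{\alpha_h}|\ge\sum_h\|\alpha_h\|/\sqrt g$.
\end{fact}

\section{Lower Bound in Euclidean Spaces}\label{sec:lower}

Let $\ell=\lfloor(6\cdot10^4\eps)^{-2}\rfloor$ and $\lambda=\ell^{-1/2}$. The assumption on $\eps$ gives $\ell\ge\log_2k$. For now let $k$ exceed a large absolute constant, and put
\[\kappa=\lfloor k/7\rfloor,\qquad n=\lfloor\log_2\kappa\rfloor,\qquad q=\kappa\ell.\]
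Let $E=\R^q\oplus\R^n$, with standard bases $(e_a)$ and $(e'_i)$. The instance is
\[P=\{e_a+e'_i: a\in[q],\ i\in[n]\},\]
placed in a space of dimension $q+n+qn+1$. We divide all weights and the offset by $|P|$.

Consider a coreset with points $r_1,\dots,r_t$ and weights $w_h$, where $t\le qn$. Let $(\alpha_h,\beta_h)\in\R^q\oplus\R^n$ be the projection onto $E$ of
\[w_h\big((\|r_h\|^2+1)/3\big)^{z/2-1}\,r_h .\]
A \emph{test} is a set $Y\subset E$ of at most $k-1$ vectors of norm at most $2$. Define
\[m_Y(r)=\max_{y\in Y\cup\{0\}}\ip{y}{r},\qquad\Phi(Y)=\frac1{|P|}\sum_{p\in P}m_Y(p),\qquad\Psi(Y)=\sum_hm_Y(\alpha_h,\beta_h).\]

\paragraph{Step One.} We first remove the offset and the power $z$.

\begin{lemma}\label{lem:lin}
Every test satisfies $\Psi\le1.02\,\Phi+0.01\lambda$ and $\Phi\le1.02\,\Psi+0.01\lambda$.
\end{lemma}
\begin{proof}
As in~\cite{CLSS22}, take a unit vector $u$ orthogonal to $E$ and to every $r_h$. Let $\eta=0.01$ and
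\[\calS=\{\eta y+\sqrt{1-\eta^2\|y\|^2}\,u: y\in Y\cup\{0\}\}.\]
For $r\perp u$ we have $\cost(r,\calS)=(\|r\|^2+1-2\eta m_Y(r))^{z/2}$, and $0\le m_Y(r)\le\|r\|^2+1$. By the mean value theorem, $\cost(r,\{u\})-\cost(r,\calS)$ equals $z\eta(\|r\|^2+1)^{z/2-1}m_Y(r)$ times a factor in $[1,1.02]$.

Passing from $\{u\}$ to $\calS$ therefore lowers the true cost by $z\eta3^{z/2-1}\Phi$ and the coreset cost by $z\eta3^{z/2-1}\Psi$, each up to such a factor. The offset cancels, and both true costs are at most $3^{z/2}$. So the two decreases differ by at most $2\eps3^{z/2}$. Divide by $z\eta3^{z/2-1}$ and use $600\eps\le0.01\lambda$.
\end{proof}

\paragraph{Step Two.} Next we show that the coreset points resemble labelled vertices. We write $x^+$ and $x^-$ for positive and negative parts.

\begin{lemma}\label{lem:shape}
We have $\sum_h\|\alpha_h\|_\infty\ge0.9$, $\sum_h\|\beta_h^+\|_\infty\ge0.97$ and $\sum_h\|\beta_h^-\|_1\le0.01$.
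\end{lemma}
\begin{proof}
The test $\{\lambda e'_i:i\in[n]\}$ has $\Phi=\lambda$ and $\Psi=\lambda\sum_h\|\beta_h^+\|_\infty$. The test $\{-\lambda\sum_{i\in U}e'_i:U\subseteq[n]\}$ has $\Phi=0$ and $\Psi=\lambda\sum_h\|\beta_h^-\|_1$. It is a valid test because $2^n\le\kappa$ and $n\le\ell$. Lemma~\ref{lem:lin} gives the last two claims.

Split the coreset into $\kappa$ groups of at most $\ell n$ points. Let $v_j\in\R^q$ be the vector given by Fact~\ref{fact:signs} for the $\alpha_h$ of group $j$. The test $\{\pm v_j\}$ has $\Phi\le(\frac1q\sum_{a,j}v_{ja}^2)^{1/2}=\lambda$ and $\Psi\ge\sum_h\|\alpha_h\|_2/\sqrt{\ell n}$. Hence
\begin{equation}\label{eq:l2}
\sum_h\|\alpha_h\|_2\le2\sqrt n .
\end{equation}
Now partition $[q]$ uniformly at random into $\kappa$ blocks $B$ of size $\ell$, and use the test $\{\pm\lambda\sum_{a\in B}\sigma_ae_a\}_B$. It always has $\Phi=\lambda$, so $\Psi\ge0.97\lambda$. Fix $\alpha\in\R^q$. Summing over ordered pairs, put
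\[W=\sum_B\sum_{a\ne a'\in B}\alpha_a^2\alpha_{a'}^2,\qquad Z_B=\sum_{a\ne a'\in B}\sigma_a\sigma_{a'}\alpha_a\alpha_{a'} .\]
Then $\E W\le\|\alpha\|_2^4/\kappa$ and $\E\sum_BZ_B^2=2\E W$. The sum $y=\sum_{a\in B}\alpha_a^2$ satisfies $y^2\le\|\alpha\|_\infty^2y+W$, so $y\le\|\alpha\|_\infty^2+\sqrt W$. Since $(\sum_{a\in B}\sigma_a\alpha_a)^2=y+Z_B$, we get
\[\E\max_B\Big|\sum_{a\in B}\sigma_a\alpha_a\Big|\le\Big(\|\alpha\|_\infty^2+\frac{1+\sqrt2}{\sqrt\kappa}\|\alpha\|_2^2\Big)^{1/2}\le\|\alpha\|_\infty+2\kappa^{-1/4}\|\alpha\|_2 .\]
Summing over the $\alpha_h$ and using \eqref{eq:l2} yields $0.97\le\sum_h\|\alpha_h\|_\infty+4\kappa^{-1/4}\sqrt n$. The last term is below $0.07$ for large $k$.
\end{proof}

\paragraph{Step Three.} We now build a test that favors the labels kept by the coreset.

\begin{lemma}\label{lem:bundle}
With $m=\lfloor n/10\rfloor$, we have $t>qm$.
\end{lemma}
\begin{proof}
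Suppose $t\le qm$. The \emph{vertex} of $h$ is an index $a$ maximizing $|\alpha_{ha}|$, and its \emph{label} is an index $i$ maximizing $\beta_{hi}$. Split the points with a common vertex into chunks of at most $m$ points. At most $q+t/m\le2q$ chunks are needed. The \emph{pattern} of a chunk is the set of its labels. Split the chunks with a common pattern into bundles of at most $\ell$ chunks. At most $2q/\ell+2^n\le3\kappa$ bundles are needed.

For a bundle $G$ with vertex set $A_G$ and pattern $U_G$, take the two vectors
\[\lambda\Big(\pm\sum_{a\in A_G}\sigma_ae_a+\sum_{i\in U_G}e'_i\Big).\]
These are at most $6\kappa$ vectors of norm at most $\sqrt2$, so they form a test. If $h$ belongs to $G$, then $\E|\sum_{a\in A_G}\sigma_a\alpha_{ha}|\ge\|\alpha_h\|_\infty$ by Jensen's inequality. Also $\sum_{i\in U_G}\beta_{hi}\ge\|\beta_h^+\|_\infty-\|\beta_h^-\|_1$. By Lemma~\ref{lem:shape}, some choice of signs has $\Psi\ge1.86\lambda$.

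On the other hand, $m_Y(e_a+e'_i)\le2\lambda$ always, and it is at most $\lambda$ unless some chunk has vertex $a$ and a pattern containing $i$. There are at most $2qm\le qn/5$ such pairs $(a,i)$. Thus $\Phi\le1.2\lambda$, which contradicts Lemma~\ref{lem:lin}.
\end{proof}

\paragraph{Combining the Steps.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $k$, Lemma~\ref{lem:bundle} shows that every coreset has more than $qm=\Omega(k\log k/\eps^2)$ points.

For bounded $k\ge2$ it suffices to prove $t=\Omega(\ell)$, which is the bound of~\cite{CLSS22}. We include the argument to cover real $z$. Take $\kappa=n=1$ and $q=\ell$. Lemma~\ref{lem:lin} still holds. The one-vector test $\{\lambda\sum_a\sigma_ae_a\}$ has $\E\Phi=\lambda/2$ and $\E\Psi\le\frac\lambda2\sum_h\|\alpha_h\|_2$, so $\sum_h\|\alpha_h\|_2\ge0.96$. With $v$ from Fact~\ref{fact:signs}, one of the tests $\{v\},\{-v\}$ has $\Psi\ge0.48/\sqrt t$, while $\Phi\le\lambda$. Hence $t\ge\ell/5$.
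\end{proof}

\section{Chaining for a Maximum of Linear Functions}\label{sec:rad}

All random variables in this section live on a finite probability space, and we identify them with the partitions they generate. Matrices carry the Frobenius norm. For a random vector $f$ and $t>0$, define
\[J_f(t)=\min_{\hat f}\Big(H(\hat f)+t^2\,\E\|f-\hat f\|^2\Big),\]
where $\hat f$ ranges over random vectors on the same space. The minimum is attained by one of the finitely many conditional expectations of $f$. The function $J_f$ is nondecreasing, and the following rules are immediate from the definition.
\begin{enumerate}
\item[(J1)] $J_f(t)\le t^2\E\|f\|^2$, and $J_f(t)\le2J_g(t)+2t^2\E\|f-g\|^2$.
\item[(J2)] $J_{(f,g)}\le J_f+J_g$, and $J_{\psi(f)}\le c^2J_f$ for a fixed $c$-Lipschitz map $\psi$ with $c\ge1$.
\item[(J3)] $J_f\le H(\omega)+\E_\omega J_{f|\omega}$ for any random variable $\omega$, where $J_{f|\omega}$ is computed in the space conditioned on the value of $\omega$.
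\end{enumerate}
Fix $\xi_1,\dots,\xi_n$. For $V=(v_1,\dots,v_k)$ and $b\in\R^{n\times k}$, define $F(V,b)\in\R^n$ by
\[F(V,b)_i=\max_j\big(b_{ij}+\ip{v_j}{\xi_i}\big).\]
Sums over $t$ run over $\D$. We will prove the following two lemmas.

\begin{lemma}\label{lem:chain}
If $f\in\R^n$ is a function of $\sigma\in\{-1,1\}^n$, then $\E\ip{\sigma}{f}\le4\sum_tJ_f(t)/t$.
\end{lemma}

\begin{lemma}\label{lem:key}
Let $V$ and $b$ be random, with $\E\|V\|^2\le B^2$, and let $f=F(V,b)$. For every $t_0\in\D$,
\[\sum_{t\ge t_0}\frac{J_f(t)}t\le CB\sqrt{\ln k}\,\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}+C\sum_{t\ge t_0}\frac{J_b(2k^2t)}t .\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Let $V=V(\sigma)$ attain the supremum. Since $b$ is fixed, $J_b=0$. Combine the two lemmas and let $t_0\to0$.
\end{proof}

\subsection{Setting up the Chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
If $A$ is an event and $m=\E[\sigma|A]$, then $e^{\|m\|^2}\le\E[e^{\ip{m}{\sigma}}|A]\le e^{\|m\|^2/2}/\Pr[A]$. Hence $\E\|\E[\sigma|Y]\|^2\le2H(Y)$ for every $Y$.

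Let $\hat f_t$ attain $J_f(t)$. As the space is finite, $\hat f_t$ is constant for small $t$ and equals $f$ for large $t$. Put $Y_t=(\hat f_{t'})_{t'\le t}$ and $f_t=\E[f|Y_t]$. Then $\E\|f_{2t}-f_t\|^2\le\E\|f-\hat f_t\|^2$, and so
\[\E\ip{\sigma}{f}=\sum_t\E\ip{\E[\sigma|Y_{2t}]}{f_{2t}-f_t}\le\sum_t\Big(\frac{H(Y_{2t})}t+\frac t2\,\E\|f-\hat f_t\|^2\Big).\]
Finally, $\sum_tH(Y_{2t})/t\le\sum_t\sum_{t'\le2t}H(\hat f_{t'})/t=4\sum_tH(\hat f_t)/t$.
\end{proof}

\subsection{One Window of Scales}

The next lemma makes a random vector conditionally subgaussian. The entropy that it spends is paid for by explained variance.

\begin{lemma}\label{lem:refine}
Let $V$ be a random vector, $Y$ a partition and $\theta>0$. There is a refinement $Y'$ of $Y$ such that, for every unit vector $e$ and on every cell of $Y'$,
\[\theta H(Y'|Y)\le\E\big\|\E[V|Y']-\E[V|Y]\big\|^2,\qquad\E\Big[\exp\frac{\ip{e}{V-\E[V|Y']}^2}{7\theta}\,\Big|\,Y'\Big]\le2 .\]
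\end{lemma}
\begin{proof}
Choose the refinement that maximizes $\E\|\E[V|Y']\|^2-\theta H(Y')$. Comparing it with $Y$ gives the first inequality.

Condition on a cell of $Y'$, with mean $\bar V$, and let $A$ be an event of conditional probability $p>0$. Splitting off $A$ raises the first term by at least $p\|\E[V|A]-\bar V\|^2$ and the entropy by at most $p\ln(e/p)$, both times the probability of the cell. By maximality, $\|\E[V|A]-\bar V\|^2\le\theta\ln(e/p)$. Let $X$ be the inner product of $V-\bar V$ with a unit vector. Taking $A=\{X\ge y\}$ and $A=\{X\le-y\}$ gives $\Pr[|X|\ge y]\le6\exp(-y^2/\theta)$. Therefore $\E\exp(X^2/7\theta)\le1+6\int_0^\infty\exp(-6y)\,dy=2$.
\end{proof}

\begin{lemma}\label{lem:window}
Suppose $\E\|V\|^2\le\mu$ and $\sum_i\|\xi_i\|^2\le\mu$. Let $b$ be determined by a random variable $Z$, and let $f=F(V,b)$. For $r>0$ and an integer $L\ge\ln k$, the scales $t_u=2^ur$ satisfy
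\[\sum_{u=0}^{L-1}\frac{J_f(t_u)}{t_u}\le\frac{2H(Z)}r+C\mu\sqrt L .\]
\end{lemma}
\begin{proof}
Let $\theta_u=1/(t_u\sqrt L)$ and $Y_{-1}=Z$. For $0\le u<L$, obtain $Y_u$ from $Y_{u-1}$ by Lemma~\ref{lem:refine} with parameter $\theta_u$. Let $Y_L$ be the partition into single outcomes, and put $V^u=\E[V|Y_u]$. At scale $t_u$ we approximate $f$ by $f^u=F(V^u,b)$, which is determined by $Y_u$.

\emph{Entropy.} Martingale differences are orthogonal, so
\[\sum_{u=0}^{L-1}\frac{H(Y_u)}{t_u}\le\frac{2H(Z)}r+2\sum_{u=0}^{L-1}\frac{\E\|V^u-V^{u-1}\|^2}{t_u\theta_u}\le\frac{2H(Z)}r+2\mu\sqrt L .\]

\emph{Error.} We claim that for each $i$,
\begin{equation}\label{eq:point}
\sum_{u=0}^{L-1}\frac{\E(f_i-f_i^u)^2}{\theta_u}\le C\|\xi_i\|^2(L+\ln k).
\end{equation}
Summing over $i$ then gives $\sum_ut_u\E\|f-f^u\|^2\le C\mu\sqrt L$, which proves the lemma.

By scaling, assume $\|\xi_i\|=1$. Put $a^u_j=\ip{v^u_j}{\xi_i}$. Let $j^*$ attain the maximum in $f_i$, and let $j_u$ attain it in $f^u_i$. Then
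\[(a^L-a^u)_{j_u}\le f_i-f^u_i\le(a^L-a^u)_{j^*}.\]
The index $j_u$ is determined by $Y_u$, so the left side has second moment at most $7\theta_u$.

For the right side, let $X_j=(a^{w+1}_j-a^w_j)^2/(7\theta_w)$, where $0\le w<L$. This is a function of $Y_{w+1}$, and $\E[\exp X_j|Y_w]\le2$ by Lemma~\ref{lem:refine} and Jensen's inequality. Put $h_w=I(j^*;Y_{w+1}|Y_w)$. Jensen's inequality also gives
\[\E X_{j^*}-h_w=\E\ln\Big(\exp(X_{j^*})\frac{\Pr[j^*|Y_w]}{\Pr[j^*|Y_{w+1}]}\Big)\le\ln\E\sum_j\Pr[j^*=j|Y_w]\exp X_j\le\ln2 .\]
Here $\Pr[j^*|Y]$ is the conditional probability of the realized value of $j^*$. By Cauchy--Schwarz,
\[\frac{\E(a^L-a^u)_{j^*}^2}{\theta_u}\le\frac4{\theta_u}\sum_{w=u}^{L-1}2^{(w-u)/2}\,\E(a^{w+1}-a^w)_{j^*}^2\le28\sum_{w=u}^{L-1}2^{-(w-u)/2}(h_w+1).\]
The chain rule gives $\sum_wh_w\le H(j^*)\le\ln k$. Summing over $u$ proves \eqref{eq:point}.
\end{proof}

\subsection{Combining the Windows}

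\begin{proof}[Proof of Lemma~\ref{lem:key}]
Project the $v_j$ onto the span of the $\xi_i$, and use an orthonormal basis that diagonalizes $\sum_i\xi_i\xi_i^{\mathsf T}$. Discard coordinates on which $V$ vanishes. Multiply coordinate $l$ of all $\xi_i$ by a positive number and divide coordinate $l$ of all $v_j$ by the same number, chosen so that
\[\sum_i\xi_{il}^2=\E\sum_jv_{jl}^2=:\mu_l .\]
This changes neither $f$ nor the product of the two sides. By Cauchy--Schwarz, $\sum_l\mu_l$ is at most $B(\sum_i\|\xi_i\|^2)^{1/2}$, evaluated before the rescaling. The matrix $\sum_i\xi_i\xi_i^{\mathsf T}$ is still diagonal, so
\begin{equation}\label{eq:perturb}
\|F(V,b)-F(V',b')\|^2\le2\|b-b'\|^2+2\sum_l\mu_l\sum_j(v_{jl}-v'_{jl})^2 .
\end{equation}

Let $L=\lceil2\log_2k\rceil$ and $K=2^L\in[k^2,2k^2)$. Split the scales into windows $\{r,2r,\dots,Kr/2\}$, for $r=t_0,Kt_0,K^2t_0,\dots$. In window $r$, call coordinate $l$ \emph{small} if $r\mu_l\le1/K$, \emph{large} if $r\mu_l\ge K$, and \emph{active} otherwise. Each coordinate is active in at most two windows.

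Fix a window. Let $b'$ attain $J_b(Kr)$. Form $V'$ by setting the small coordinates to zero and rounding each large $v_{jl}$ toward zero to a multiple of $1/(Kr\sqrt{\mu_l})$. An integer variable $X$ has $H(X)\le\ln(4+4\E X^2)$, by comparison with the distribution proportional to $1/(1+x^2)$. So the variable $Z$ consisting of $b'$ and the rounded entries has
\[H(Z)\le H(b')+Ck\sum_{l\text{ large}}\ln(Kr\mu_l).\]
By \eqref{eq:perturb}, the vector $f'=F(V',b')$ satisfies
\[\E\|f-f'\|^2\le2\E\|b-b'\|^2+2\sum_{l\text{ small}}\mu_l^2+2\sum_{l\text{ large}}\frac k{(Kr)^2}.\]
Absorb the large coordinates into the bias, and apply Lemma~\ref{lem:window} to $f'$ on the active coordinates. With (J1), the window contributes to $\sum_tJ_f(t)/t$ at most $C$ times
\[\frac{J_b(Kr)}r+\sum_{l\text{ small}}\mu_l\cdot Kr\mu_l+\sqrt L\sum_{l\text{ active}}\mu_l+\sum_{l\text{ large}}\mu_l\cdot\frac{k\ln(Kr\mu_l)}{r\mu_l}.\]
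Now fix $l$ and sum over the windows. The small terms form a geometric series with sum at most $2\mu_l$. The active terms total at most $2\sqrt L\mu_l$. The large terms total at most $C\mu_l\,k\ln K/K\le C\mu_l$. The lemma follows.
\end{proof}

\section{Algorithm}\label{sec:upper}

By Fact~\ref{fact:sch}, a weighted subset that is a $k$-means coreset of $\phi(P)$ gives an $(\eps,k,z)$-coreset of $P$. So from now on $z=2$, and $P$ lies in a Hilbert space $\calH$.

\subsection{Preprocessing and General Outline}

Let $A=\{a_i\}$ be an optimal solution, with nonempty clusters $P_i$ of total weights $M_i$. We call the $a_i$ \emph{anchors}. Assume $\opt>0$, since otherwise $P$ has at most $k$ points. Whenever a point $p$ and an index $i$ appear together, $P_i$ is the cluster of $p$. Put
\[x_p=p-a_i,\qquad r_i^2=\frac{\cost(P_i,A)+\opt/k}{M_i},\qquad\varrho_p=\up{\max(\|x_p\|,r_i)} .\]
Scale the weights so that $\pi(p)=w(p)\varrho_p^2$ is a probability distribution, and let $\pi_i=\pi(P_i)$. From $r_i^2\le\varrho_p^2\le4(\|x_p\|^2+r_i^2)$ we get
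\begin{equation}\label{eq:pi}
M_ir_i^2\le\pi_i\le8M_ir_i^2,\qquad\opt\ge\frac1{16},\qquad\pi_i\ge\frac1{16k}.
\end{equation}
Let $T$ be the largest integer in $[1,k]$ with $k^{21T}\le\eps^{-2}$, and let $T=1$ if there is none. For a large absolute constant $C_0$, set
\[\Gamma=k\ln k\cdot\sqrt{k/T},\qquad N=\lceil C_0\Gamma/\eps^2\rceil .\]
Take the orthogonal sum of copies of $\R\oplus\calH$ indexed by the pairs $(i,\varrho)$ with $\varrho\in\D$ and $\varrho\ge r_i$. Let $\zeta_p$ be the vector $(1,x_p/\varrho_p)$ in copy $(i,\varrho_p)$. Note that $\|\zeta_p\|^2\le2$.

\begin{lemma}\label{lem:strata}
The clusters can be partitioned into at most $N$ strata in total with the following property. Let $\bar\zeta_p$ be the $\pi$-average of $\zeta$ on the stratum of $p$. For every $i$ and all $u_1,\dots,u_k$ of norm at most $1$,
\[\E_{p\sim\pi}\Big[\max_j\ip{u_j}{\zeta_p-\bar\zeta_p}^2\,\Big|\,p\in P_i\Big]\le\frac2T .\]
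\end{lemma}

\paragraph{The Coreset.} From each stratum $G$, draw $\lceil N\pi(G)\rceil$ independent points according to $\pi(\cdot|G)$. A sample $p_\nu$ from $G$ gets the coefficient $\gamma_\nu=\pi(G)/\lceil N\pi(G)\rceil$ and the coreset weight $\gamma_\nu/\varrho_{p_\nu}^2$.

There are at most $2N$ samples. Every $\gamma_\nu$ is at most $1/N$, and the coefficients in cluster $i$ sum to exactly $\pi_i$. For a function $g$ on $P$, the sum $\hat\E g=\sum_\nu\gamma_\nu g(p_\nu)$ is an unbiased estimate of $\E_\pi g$. For $g(p)=\cost(p,\calS)/\varrho_p^2$, these two quantities are the coreset cost and the true cost.

Write a solution as $\calS=\{s_1,\dots,s_k\}$, allowing repetitions, and put
\[d_i=\dist(a_i,\calS),\qquad\delta_i=\up{\max(d_i,r_i)},\qquad R_i=\delta_i/r_i\ge1 .\]
Define $h_\calS$ by
\begin{equation}\label{eq:split}
\frac{\cost(p,\calS)}{\varrho_p^2}=\frac{\|x_p\|^2}{\varrho_p^2}+\frac{d_i^2}{\varrho_p^2}+h_\calS(p).
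\end{equation}
For $\lambda=1,2,4,\dots$, let $\calC_\lambda$ consist of the solutions with $\sum_i\pi_iR_i^2\le\lambda^2$. By \eqref{eq:pi}, these satisfy
\begin{equation}\label{eq:R}
\sum_iR_i^2\le16k\lambda^2 .
\end{equation}

\begin{lemma}\label{lem:process}
$\displaystyle\E\sup_{\calS\in\calC_\lambda}|\hat\E h_\calS-\E_\pi h_\calS|\le C\lambda^{3/2}\ln(e\lambda)\sqrt{\Gamma/N}$.
\end{lemma}

We first derive the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each term of \eqref{eq:split}, we bound the expected supremum over $\calS$ of its estimation error divided by $\cost(P,\calS)$. Note that $\cost(P,\calS)\ge1/16$ and
\[\sum_iM_id_i^2\le2\cost(P,\calS)+2\opt\le4\cost(P,\calS).\]
The first term is a fixed function with values in $[0,1]$, so it contributes at most $C/\sqrt N$.

The error of the second term is at most $4\cost(P,\calS)\max_i|\hat M_i/M_i-1|$, where $\hat M_i=\hat\E[\mathbf 1_{P_i}/\varrho^2]$. By \eqref{eq:pi}, $\hat M_i/M_i$ is a sum of independent terms in the ranges $[0,8\gamma_\nu/\pi_i]$. The squared lengths of these ranges sum to at most $Ck/N$. Hoeffding's inequality and a union bound show that this term contributes at most $C\sqrt{k\ln k/N}$.

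For the third term, $\sum_i\pi_iR_i^2\le4+32\sum_iM_id_i^2$. Hence each $\calS$ lies in some $\calC_\lambda$ with $\lambda^2\le C\cost(P,\calS)$. By Lemma~\ref{lem:process}, the contribution is at most
\[C\sum_{\lambda=1,2,4,\dots}\lambda^{-1/2}\ln(e\lambda)\sqrt{\Gamma/N}\le C\sqrt{\Gamma/N}.\]
For large $C_0$ the total is at most $\eps/4$, so the sample is a coreset with probability at least $3/4$. The size bound follows from $T=\Omega(\min(k,\log(k/\eps)/\log k))$.
\end{proof}

\subsection{The Strata (Proof of Lemma~\ref{lem:strata})}

If $T=1$, the clusters themselves work, because $\|\zeta_p\|^2\le2$. Otherwise, condition on one cluster and start with a single stratum. Suppose $u_1,\dots,u_k$ violate the inequality. Let $j(p)$ attain the maximum, and put $y(p)=\ip{u_{j(p)}}{\zeta_p-\bar\zeta_p}$, so that $|y(p)|\le2\sqrt2$. Split each stratum according to $j(p)$ and to the interval of length $1/\sqrt{2T}$ that contains $y(p)$. This multiplies the number of strata by at most $k(8\sqrt T+1)\le k^5$.

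Let $\bar\zeta'$ denote the new averages. Then $\ip{u_{j(p)}}{\bar\zeta'_p-\bar\zeta_p}$ is the average of $y$ on the new stratum of $p$, so it is within $1/\sqrt{2T}$ of $y(p)$. Therefore
\[\E\|\bar\zeta'\|^2-\E\|\bar\zeta\|^2=\E\|\bar\zeta'-\bar\zeta\|^2\ge\Big(\sqrt{2/T}-1/\sqrt{2T}\Big)^2=\frac1{2T}.\]
Since $\E\|\bar\zeta\|^2\le2$, the process stops within $4T$ rounds. Over all clusters there are at most $k^{20T+1}\le\eps^{-2}\le N$ strata. \qed

\subsection{Setting up a Rademacher Process}

Fix $\lambda$. All suprema below are over $\calC_\lambda$. Let $(p'_\nu)$ be an independent copy of the sample, and put
\[c_\nu=\sqrt N\gamma_\nu,\qquad f^\calS_\nu=c_\nu\big(h_\calS(p_\nu)-h_\calS(p'_\nu)\big),\qquad X=\E\sup_\calS|\ip{\sigma}{f^\calS}|,\qquad Q=\sup_\calS\|f^\calS\|^2 .\]
Note that $c_\nu^2\le\gamma_\nu\le1/N$. By symmetrization, the left side of Lemma~\ref{lem:process} is at most $X/\sqrt N$. The strata make the radius of this process small.

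\begin{lemma}\label{lem:var}
$\E Q\le C\lambda^2/T$.
\end{lemma}
\begin{proof}
We first write $h_\calS$ in terms of $\zeta$. For each $i,j,\varrho$, let $y=s_j-a_i$ if $\|s_j-a_i\|\le d_i+2\varrho$. Otherwise let $y=s-a_i$, where $s$ is a center nearest to $a_i$. In the second case $s_j$ is not nearest to any $p\in P_i$ with $\varrho_p=\varrho$. Let $u_{ij}$ be the vector whose component in copy $(i,\varrho)$ is
\[\big((\|y\|^2-d_i^2)/\varrho^2,\ -2y/\varrho\big),\]
for every $\varrho$. Then $h_\calS(p)=\min_j\ip{u_{ij}}{\zeta_p}$ for $p\in P_i$.

Since $0\le\|y\|^2-d_i^2\le4\varrho\|y\|$, each component has squared norm at most $20\|y\|^2/\varrho^2$. Either $\|y\|\le2d_i$, or $y=s_j-a_i$ and $\varrho>\|y\|/4$. Summing a geometric series in each case gives $\|u_{ij}\|\le CR_i$. In particular, $|h_\calS|\le CR_i$ on $P_i$. So $Q\le C\sum_i\pi_iR_i^2\le C\lambda^2$, which settles the case $T=1$.

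Let $T\ge2$, so that $N\ge k^{42}$. The function $\min_j\ip{u_{ij}}{\bar\zeta_p}$ is constant on strata. Thus Lemma~\ref{lem:strata} gives, for each fixed $\calS$,
\[\E\|f^\calS\|^2\le2\,\E_\pi\max_j\ip{u_{ij}}{\zeta_p-\bar\zeta_p}^2\le\frac CT\sum_i\pi_iR_i^2\le\frac{C\lambda^2}T .\]
By \eqref{eq:R}, we have $|f^\calS_\nu|\le C\lambda\sqrt{k/N}$, and the vectors $u_j=\sum_iu_{ij}$ satisfy $\sum_j\|u_j\|^2\le Ck^2\lambda^2$. Apply Theorem~\ref{thm:rad} with zero biases to each of the two samples. The class there contains the zero function, so absolute values cost a factor $2$. This gives the crude bound $X\le Ck\lambda\sqrt{\ln k}$. Fact~\ref{fact:sq} now yields
\[\E Q\le C\lambda^2/T+C\lambda^2k^2/\sqrt N\le C\lambda^2/T.\qedhere\]
\end{proof}

\subsection{The Fine Scales (Proof of Lemma~\ref{lem:process})}

Fix both samples. For each $\sigma$, choose a solution $\calS\in\calC_\lambda$ and a sign $\varsigma$ such that $f=\varsigma f^\calS$ has $\ip{\sigma}{f}\ge\frac12\sup_{\calS'}|\ip{\sigma}{f^{\calS'}}|$. We will bound $J_f$.

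Let $\bar s_j$ be an anchor nearest to $s_j$, and let $\ell_j=\|s_j-\bar s_j\|$. The \emph{type} $\omega$ records $\varsigma$, all $\delta_i$ and all $\bar s_j$. By \eqref{eq:R},
\begin{equation}\label{eq:type}
H(\omega)\le Ck\ln(k\lambda).
\end{equation}
Put $R=(k\lambda^2/T)^{1/4}\ge1$. Call cluster $i$ \emph{far} if $R_i>R$. Let $\chi_i=1$ for far clusters and $\chi_i=0$ for the others. By \eqref{eq:R}, at most $m=16\lambda\sqrt{kT}$ clusters are far.

We now condition on the type. This fixes every $\chi_i$ and every $\tau_p=\max(\varrho_p,\delta_i)$. Note that $\tau_p/\varrho_p\le R_i$ and $\dist(p,\calS)\le2\tau_p$.

\paragraph{A Representation Shared by All Clusters.}
With the maps of Fact~\ref{fact:sch}, let
\[K_\calS(p)=\max_j\ip{\phi_{\tau_p}(p)}{\phi_{\tau_p}(s_j)}\in[e^{-4},1],\qquad\text{so that}\qquad\cost(p,\calS)=-\tau_p^2\ln K_\calS(p).\]
Work in the orthogonal sum, over $\tau\in\D$, of the target spaces of the $\phi_\tau$. Define
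\[\xi_p=\phi_{\tau_p}(p)-\chi_i\phi_{\tau_p}(a_i),\qquad v_j=\sum_{\tau\ge\ell_j/3}\big(\phi_\tau(s_j)-\phi_\tau(\bar s_j)\big),\]
\[b_j(p)=\mathbf 1[3\tau_p\ge\ell_j]\Big(\ip{\xi_p}{\phi_{\tau_p}(\bar s_j)}+\chi_i\exp\big(-\|a_i-s_j\|^2/\tau_p^2\big)\Big).\]
If $3\tau_p\ge\ell_j$, then $b_j(p)+\ip{v_j}{\xi_p}=\ip{\phi_{\tau_p}(p)}{\phi_{\tau_p}(s_j)}$. Otherwise the left side is $0$ and $\|p-s_j\|>2\tau_p$, so $s_j$ is not nearest to $p$. Hence
\[K_\calS(p)=\max_j\big(b_j(p)+\ip{v_j}{\xi_p}\big),\qquad\|v_j\|^2\le\sum_{\tau\ge\ell_j/3}2\ell_j^2/\tau^2\le24 .\]
Index coordinates by the points $p$ of both samples, with multiplicity. Write $c_p$ and $\gamma_p$ for the corresponding coefficients, and let $W_p=c_p\tau_p^2/\varrho_p^2$. Put
\[g_p=W_pK_\calS(p),\qquad g'_p=W_p(d_i/\tau_p)^2,\qquad b_{pj}=W_pb_j(p).\]
Then
\[c_ph_\calS(p)=-W_p\ln(g_p/W_p)-g'_p-c_p\|x_p\|^2/\varrho_p^2 .\]
The function $y\mapsto\ln\max(y,e^{-4})$ is $e^4$-Lipschitz, so (J2) gives
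\begin{equation}\label{eq:lip}
J_{f|\omega}\le C(J_{g|\omega}+J_{g'|\omega}).
\end{equation}
The vector $g$ equals $F(V,b)$ for the features $W_p\xi_p$, which the type determines, and $\|V\|^2\le24k$. In a far cluster, $\|\xi_p\|\le\sqrt2\varrho_p/\tau_p$, so $\|W_p\xi_p\|^2\le2\gamma_pR_i^2$. In any other cluster, $\|W_p\xi_p\|^2\le\gamma_pR_i^4\le\gamma_pR^2R_i^2$. Thus
\begin{equation}\label{eq:feat}
\sum_p\|W_p\xi_p\|^2\le4R^2\lambda^2 .
\end{equation}

\paragraph{The Biases Have Few Parameters.}
Given the type, $b$ and $g'$ are determined by at most $k(m+2)$ functions of $p$. These are $\mathbf 1[3\tau_p\ge\ell_j]$ for each $j$, $\exp(-\|a_i-s_j\|^2/\tau_p^2)$ on $P_i$ for each $j$ and each far $i$, and $(d_i/\tau_p)^2$ on $P_i$ for each $i$. Each takes values in $[0,1]$ and is pointwise monotone in one real parameter.

Consider the probability measure with masses $\gamma_p/2$. For two members of such a monotone family, the squared $L_2$ distance is at most the difference of their means. So each family has an $\alpha$-net in $L_2$ of size at most $1+\alpha^{-2}$. Replace every function by a net element. Since $W_p^2\le\gamma_p(16k\lambda^2)^2$, the squared error in $(b,g')$ is at most $Ck^4\lambda^4\alpha^2$. Taking $\alpha=1/(tk^2\lambda^2)$ gives
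\begin{equation}\label{eq:bias}
J_{b|\omega}(t)+J_{g'|\omega}(t)\le Ckm\ln(2+tk^2\lambda^2).
\end{equation}

\paragraph{Summing the Scales.}
Let $t_0=\up{T\sqrt{\Gamma/\lambda}}$, which is at most $2k^2$. For $t<t_0$, use $J_f(t)\le t^2Q$. For $t\ge t_0$, use (J3) with \eqref{eq:type}, then \eqref{eq:lip}, and then Lemma~\ref{lem:key} for each type with \eqref{eq:feat} and \eqref{eq:bias}. Lemma~\ref{lem:chain} gives
\[\E_\sigma\sup_\calS|\ip{\sigma}{f^\calS}|\le C\Big(t_0Q+R\lambda\sqrt{k\ln k}+\frac{km\ln(k\lambda)}{t_0}\Big).\]
Take the expectation over the samples and apply Lemma~\ref{lem:var}. Our choice of parameters gives
\[\frac{t_0\lambda^2}T\le2\lambda^{3/2}\sqrt\Gamma,\qquad R\lambda\sqrt{k\ln k}=\lambda^{3/2}\sqrt\Gamma,\qquad\frac{km\ln k}{t_0}\le16\lambda^{3/2}\sqrt\Gamma .\]
Therefore $X\le C\lambda^{3/2}\ln(e\lambda)\sqrt\Gamma$. \qed

\subsection{Running Time}\label{sec:time}

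Two steps of the construction are not efficient as stated. The first is finding $A$. Any constant-factor approximation can be used in its place, at the cost of constants.

The second is finding the strata. Instead, in each cluster, project $\zeta$ onto the top $4kT$ eigenvectors of its second moment matrix, and cut the projection into grid cells of diameter $1/\sqrt{2T}$. The remaining eigenvalues are at most $1/(2kT)$. Bounding the maximum over $j$ by the sum for the residual part, the left side of Lemma~\ref{lem:strata} is at most $2/(2T)+2k/(2kT)=2/T$. This uses $k^{O(kT)}$ strata. For $z<2$, all the required inner products can be computed from pairwise distances.

Taking $T=k$ gives a randomized algorithm that runs in polynomial time in the real-arithmetic model with eigendecomposition. For $\eps\le k^{-Ck^2}$, it returns a coreset of the optimal size $O(k\log k/\eps^2)$ with probability at least $3/4$.

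\end{document}
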